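# Sample complexity of coefficient-regularized SVM with full and reduced kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** The smooth, reduced and 1-norm SVMs penalize the $q$-norm of the expansion coefficients instead of the RKHS norm. We study the statistical price of this replacement for $1\le q\le2$, positive semidefinite kernels with $k(x,x)\le1$, and $\overline m$ centers drawn at random from $m$ samples. Suppose that a function of RKHS norm at most $R$ has hinge or squared hinge risk at most $L\le1$. We prove that $\overline m$ of order $R^2(L+\varepsilon)/\varepsilon^2$ and $m/\log^2m$ of order $R^2(L+\varepsilon)^{1+1/q}/\varepsilon^3$ make the expected risk of the clipped solution exceed the risk of that function by at most $\varepsilon$, for a suitable tradeoff parameter. In contrast, the bounds obtained by treating the kernel as a similarity function grow like $R^4$. For $R\ge8$ and small $\varepsilon$, both orders are necessary in the worst case apart from the logarithm, even with the best tradeoff parameter. This is proved for the hinge loss with any $L\le 1$, and for the squared hinge loss with $L\le\varepsilon$. On separable data, and up to logarithms, the full-kernel SSVM formulation therefore has worst-case error $(R^2/m)^{2/3}$, attained by the Gaussian kernel in high dimension, while the 1-norm SVM has the optimal error $R^2/m$.

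**Keywords** Generalized SVM · Reduced methods · Coefficient regularization · Sample complexity · Lower bound

## 1 Introduction

The Support Vector Machine (SVM) owes much of its appeal to a guarantee that does not involve the dimension of the feature space. Let $k$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathbb H$. For samples $(x_i,y_i)$ with $y_i\in\{-1,1\}$, the standard SVM without offset is

$$\min_{u\in\mathbb H}\ \frac12\|u\|^2+\frac C\sigma\sum_{i=1}^m\ell\big(y_iu(x_i)\big),\qquad \ell(t):=\max\{0,1-t\}^\sigma,\tag{1}$$

where $\sigma\in\{1,2\}$. If $k(x,x)\le 1$ and a function of norm $R$ has risk $L$, then order $R^2(L+\varepsilon)/\varepsilon^2$ samples give expected risk $L+\varepsilon$ [19]. On separable data the error is of order $R^2/m$; see [8] for a sharp high-probability bound.

Many fast algorithms solve a different problem, Mangasarian's Generalized SVM [13]. One takes an index set $W$ of size $\overline m\le m$, writes

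$$f_z=\sum_{i\in W}\beta_ik(x_i,\cdot)+b,\qquad z=(\beta,b),\tag{2}$$

and penalizes the coefficients directly:

$$\min_{z\in\mathbb R^{\overline m+1}}\ \frac1q\|z\|_q^q+\frac C\sigma\sum_{i=1}^m\ell\big(y_if_z(x_i)\big).\tag{3}$$

The case $q=\sigma=1$ is the 1-norm SVM. The case $q=\sigma=2$ is the problem behind SSVM [10] when $\overline m=m$, and behind RSVM [9] when $W$ is a small random set.

Zhou, Cui, Ye, Liu and Zhu [21] list both kinds of regularizer as kernel versions of their smoothing Newton method, and implement (3) with $q=\sigma=2$. They show that the smoothing error is $O(1/p^2)$ in the smoothing parameter $p$. For large $p$, the accuracy of the classifier is thus decided by the formulation and by $\overline m$. Zhou [20] compares the two regularizers and favors (3) on numerical grounds. Experiments indicate that small random sets $W$ work well [9], with somewhat lower accuracy than the standard SVM [11].

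Coefficient regularization has been analyzed under additional assumptions. Wu and Zhou [17] treat the 1-norm SVM under covering number conditions on the kernel. For least squares regression, optimal or nearly optimal rates are known under regularity conditions [7, 12], and the rates in [12] do not depend on $q$.

For arbitrary kernels, the closest work is the theory of similarity functions of Balcan, Blum and Srebro [1, 2, 16]. It converts a margin in $\mathbb H$ into a margin for the features $k(x_i,\cdot)$. The conversion squares the margin, and Srebro [16] shows that this is unavoidable. The resulting sample bounds grow like $R^4$. A loss of margin, however, need not be a loss of accuracy.

In this paper we prove that the right dependence is $R^2$, and that the real price of (3) lies in the dependence on $\varepsilon$. For $1\le q\le 2$ and $k(x,x)\le1$, the conditions

$$\overline m\gtrsim\frac{R^2(L+\varepsilon)}{\varepsilon^2},\qquad m\gtrsim\frac{R^2(L+\varepsilon)^{1+1/q}}{\varepsilon^3}\tag{4}$$

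suffice for the clipped solution to have expected excess risk $\varepsilon$, up to a factor $\log^2m$ in the second condition. For $R\ge8$ and small $\varepsilon$ they are also necessary in the worst case, however $C$ is tuned, if $\sigma=1$, or if $\sigma=2$ and $L\le\varepsilon$. Table 1 shows the two extreme noise levels.

**Table 1** Worst-case sample size for excess risk $\varepsilon$, up to logarithms

| Regularizer | Separable data, $\sigma=1,2$ | Constant $L$, $\sigma=1$ |
|---|---|---|
| RKHS norm (known) | $R^2/\varepsilon$ | $R^2/\varepsilon^2$ |
| Coefficients, $q=1$ | $R^2/\varepsilon$ | $R^2/\varepsilon^3$ |
| Coefficients, $q=2$ | $R^2/\varepsilon^{3/2}$ | $R^2/\varepsilon^3$ |

Section 2 fixes the setting and recalls the bound for the standard SVM. Section 3 proves a risk bound that is linear in $\|z\|_1$ and derives the sufficiency of (4). Lower bounds are given in Sect. 4 for separable data and in Sect. 5 for noisy data. Concluding remarks are in Sect. 6.

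## 2 Setting and the standard SVM bound

Throughout, $1\le q\le2$, the kernel is positive semidefinite with $k(x,x)\le1$, and $\phi(x):=k(x,\cdot)$. The samples are independent and identically distributed. We may therefore take the random set $W$ to be $\{1,\dots,\overline m\}$, and we call its points *centers*.

Let $\bar\ell(t):=\min\{\ell(t),2^\sigma\}$, and define

$$\mathcal L(f):=\mathbb E\,\ell(yf(x)),\qquad\bar{\mathcal L}(f):=\mathbb E\,\bar\ell(yf(x)),\qquad\operatorname{err}(f):=\mathbb P(yf(x)\le0).$$

Thus $\bar{\mathcal L}(f)$ is the risk of $f$ clipped to $[-1,1]$, and $\operatorname{err}\le\bar{\mathcal L}\le\mathcal L$. Averages over the first $n$ samples are written $\mathcal L_n$ and $\bar{\mathcal L}_n$. Comparison functions $h$ belong to $\mathbb H$ and have no separate offset.

Let $z$ solve (3), and put $\xi_i=\max\{0,1-y_if_z(x_i)\}$. The optimality conditions are

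$$C\sum_{i=1}^m\pi_iy_ik(x_i,x_j)\in\partial\big(|\beta_j|^q/q\big)\quad(j\in W),\qquad C\sum_{i=1}^m\pi_iy_i\in\partial\big(|b|^q/q\big).\tag{5}$$

Here $\pi_i=\xi_i$ if $\sigma=2$. If $\sigma=1$, then $\pi_i\in[0,1]$, with $\pi_i=1$ when $\xi_i>0$. In both cases $\sum_i\pi_i^2\le m$; for $\sigma=2$ this follows by comparison with $z=0$.

The next lemma combines the leave-one-out analysis of Zhang [19] with the idea of Wu and Zhou [17] of using the standard SVM as a trial solution for (3).

**Lemma 1** *Let $0<s\le1$ and $\|h\|\le R$. The solution of* (1) *with $n$ samples and $C=s$ has the form $u=\sum_i\alpha_iy_i\phi(x_i)$, where*

$$\max\{\mathbb E\mathcal L_n(u),\mathbb E\mathcal L(u)\}\le(1+6s)\mathcal L(h)+\frac{4R^2}{sn},\qquad\mathbb E\|\alpha\|_q^q\le s^{q-1}\big(R^2+2sn\mathcal L(h)\big).$$

*Proof* Let $S=n\mathcal L_n(h)$, and let $\xi_i$ be the slacks of $u$. The multipliers satisfy $0\le\alpha_i\le s$ if $\sigma=1$, and $\alpha_i=s\xi_i$ if $\sigma=2$. In both cases $\alpha_i\xi_i=s\xi_i^\sigma$ and $\|u\|^2=\sum\alpha_i(1-\xi_i)$. Comparing $u$ with $h$ gives

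$$\sum\xi_i^\sigma\le S+R^2/s,\qquad\sum\alpha_i=\|u\|^2+s\sum\xi_i^\sigma\le R^2+2sS.\tag{6}$$

This bounds $\mathbb E\mathcal L_n(u)$. Also $\sum\alpha_i^2\le s\sum\alpha_i$, so Hölder's inequality gives $\sum\alpha_i^q\le s^{q-1}\sum\alpha_i$, which proves the second claim.

Delete sample $i$. The remaining objective is 1-strongly convex and has the subgradient $\alpha_iy_i\phi(x_i)$ at $u$. Its minimizer is therefore within distance $\alpha_i$ of $u$. The leave-one-out losses sum to at most

$$\sum(\xi_i+\alpha_i)^\sigma\le\sum\xi_i^\sigma+3\sum\alpha_i\le(1+6s)S+4R^2/s.$$

Applying this to $n+1$ samples and taking expectations bounds $\mathbb E\mathcal L(u)$. □

## 3 New risk bound and its consequences

### 3.1 A bound linear in the coefficient norm

The usual margin bounds charge $\|z\|_1^2/m$ for the expansion (2). Positive semidefiniteness allows us to remove the square, because it permits two approximation steps in succession.

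**Lemma 2** *Let $f=\sum_{i=1}^N\beta_i\phi(x_i)$ and $\|\beta\|_1\le n\delta$, where $n$ is a positive integer and $\delta>0$. There is a sum $g$ of at most $2n$ terms $\pm\delta\phi(x_i)$ such that $|f(x_i)-g(x_i)|\le\delta$ for all $i\le N$.*

*Proof* Let $Y$ equal $\operatorname{sign}(\beta_i)\phi(x_i)$ with probability $|\beta_i|/(n\delta)$, and $0$ otherwise. For independent copies of $Y$, the sum $g=\delta(Y_1+\dots+Y_n)$ has mean $f$, and $\mathbb E\|f-g\|^2\le n\delta^2$. Fix a realization with $\|f-g\|^2\le n\delta^2$.

Whenever $|(f-g)(x_i)|>\delta$ for some $i$, add $\delta\operatorname{sign}((f-g)(x_i))\phi(x_i)$ to $g$. This lowers $\|f-g\|^2$ by more than $2\delta^2-\delta^2$, so it happens at most $n$ times. □

The first step is Maurey's argument [14], and the second is the perceptron argument used in [5, 18]. Their combination is an instance of the multiplicativity of entropy numbers (see [4]), which was applied to kernel expansions with decaying eigenvalues in [15].

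**Theorem 1** *There is an absolute constant $c_1$ such that, for $0<\eta\le1$ and any measurable rule choosing $z$ from the sample,*

$$\mathbb E\bar{\mathcal L}(f_z)\le\mathbb E\left[(1+\eta)\bar{\mathcal L}_m(f_z)+c_1\frac{(1+\|z\|_1)\log^2(2m)}{\eta m}\right].$$

*Proof* Draw $m$ further samples, and for $v\in\mathbb R^{2m}$ put

$$X(v)=\sum_{i=1}^m\big(v_{m+i}-(1+\eta)v_i\big).$$

We must bound the expectation of $X$ at the loss vector $v_i=\bar\ell(y_if_z(x_i))$. We do so uniformly over all expansions with centers among the $2m$ points. This class, and the law of the double sample, are unchanged if samples $i$ and $m+i$ are exchanged. Hence we may fix the points and exchange each pair independently with probability $1/2$.

Consider first a fixed $v\in[0,a]^{2m}$. A pair with values $s,t$ contributes $\pm(1+\eta/2)(s-t)-\eta(s+t)/2$. Since $\cosh x\le e^{x^2/2}$ and $(s-t)^2\le a(s+t)$,

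$$\mathbb E\exp\big(\eta X(v)/(3a)\big)\le1.\tag{7}$$

Let $\Lambda=\log(4m+1)$, $J=\lceil\log_2m\rceil$ and $\delta_j=2^{-j}$. Let $B\ge1$ be an integer and $\|z\|_1\le B$. Apply Lemma 2 and round the bias to a multiple of $\delta_j$. This gives a function $g_j$ within $2\delta_j$ of $f_z$ at all $2m$ points. It belongs to a set of at most $\exp(3B\Lambda/\delta_j)$ functions that does not depend on $z$ or on the exchanges.

Put $v^j_i=\bar\ell(y_ig_j(x_i)+6\delta_j)$ for $0\le j\le J$, and $v^{-1}=0$. The argument of $\bar\ell$ exceeds $y_if_z(x_i)$ by an amount in $[4\delta_j,8\delta_j]$. Since $\bar\ell$ is nonincreasing, 4-Lipschitz and at most 4,

$$0\le v^j-v^{j-1}\le48\delta_j,\qquad0\le v-v^J\le32/m.$$

There are at most $\exp(5B\Lambda/\delta_j)$ possible differences $v^j-v^{j-1}$. By (7), for $t\ge0$ all of them satisfy

$$X(v^j-v^{j-1})\le\frac{144\delta_j}\eta\Big(\frac{6B\Lambda}{\delta_j}+t\Big),$$

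except with probability $e^{-t}5^{-B2^j}$. These probabilities sum over $B\ge1$ and $j\ge0$ to less than $e^{-t}$. So with probability at least $1-e^{-t}$, for all $B$ and $z$,

$$X(v)\le\frac{864(J+1)B\Lambda+288t}{\eta}+32.$$

Take $B=\lfloor\|z\|_1\rfloor+1$, integrate the tail bound and divide by $m$. □

### 3.2 Sufficient sample size and reduced size

**Theorem 2** *There is an absolute constant $c_2$ with the following property. Let $R\ge1$, $0\le L\le1$, $0<\varepsilon\le1$, $\sigma\in\{1,2\}$ and*

$$m\ge\overline m\ge c_2\frac{R^2(L+\varepsilon)}{\varepsilon^2},\qquad\frac m{\log^2(2m)}\ge c_2\frac{R^2(L+\varepsilon)^{1+1/q}}{\varepsilon^3}.$$

*Then there is a value of $C$, independent of the kernel and the distribution, for which any measurably chosen solution of* (3) *satisfies*

$$\mathbb E\bar{\mathcal L}(f_z)\le\mathcal L(h)+\varepsilon\quad\text{whenever }\|h\|\le R\text{ and }\mathcal L(h)\le L.$$

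*Proof* We prove the bound $\mathcal L(h)+27\varepsilon$ with $c_2$ replaced by $1$ in the first condition and by $2c_1$ in the second. Rescaling $\varepsilon$ then gives the theorem. Set

$$\eta=\frac\varepsilon{L+\varepsilon},\qquad s=\frac{R^2}{\varepsilon\overline m}\le\eta,\qquad N^q=s^q\overline m(L+\varepsilon),\qquad C=\frac{\sigma N^q}{q\varepsilon m}.$$

With this $C$, problem (3) minimizes $\mathcal L_m(f_z)+\varepsilon\|z\|_q^q/N^q$.

Let $u$ be the solution in Lemma 1 for the $\overline m$ samples in $W$. It has the form (2), and it is independent of the other samples. Hence $\mathbb E\mathcal L_m(u)\le\mathcal L(h)+10\varepsilon$ and $\mathbb E\|\alpha\|_q^q\le2N^q$. Therefore

$$\mathbb E\big[\mathcal L_m(f_z)+\varepsilon\|z\|_q^q/N^q\big]\le\mathcal L(h)+12\varepsilon.\tag{8}$$

Put $B_0=\overline m^{1-1/q}N=R^2(L+\varepsilon)^{1/q}/\varepsilon\ge1$. By Hölder's inequality and $t\le1+t^q$,

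$$1+\|z\|_1\le B_0\big(3+2\|z\|_q^q/N^q\big).$$

The second condition says that $c_1B_0\log^2(2m)/(\eta m)\le\varepsilon/2$. Theorem 1 and (8) now give

$$\mathbb E\bar{\mathcal L}(f_z)\le\tfrac32\varepsilon+(1+\eta)\big(\mathcal L(h)+12\varepsilon\big)\le\mathcal L(h)+27\varepsilon.\qquad\square$$

In particular, suppose that $yh(x)\ge1$ almost surely for some $\|h\|\le R$. Then, for a suitable $C$,

$$\mathbb E\operatorname{err}(f_z)=O\left(\Big(\frac{R^2\log^2(2m)}m\Big)^{q/(2q-1)}+\frac{R^2}{\overline m}\right).\tag{9}$$

## 4 Lower bound for separable data

Let $\mathcal S$ be the set of all solutions of (3), for all $C>0$. A lower bound over $\mathcal S$ applies to every method of tuning $C$.

As in the classical construction [6], we use points that are too rare to be seen. As in Srebro's margin example [16], we use a group of small probability whose centers are expensive. The additional feature is that (3) can fit this group more cheaply through frequent centers, and in doing so it misclassifies the rare points.

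**Theorem 3** *For each $q\in[1,2]$ there is $c_q>0$ such that the following holds. Let $R\ge8$, $1\le\overline m\le m$ and $\sigma\in\{1,2\}$, and let $k$ be a Gaussian kernel of any given width. In some dimension there are a distribution and a function $h$ with $\|h\|\le R$ and $yh(x)\ge1$ almost surely, for which*

$$\mathbb E\inf_{z\in\mathcal S}\operatorname{err}(f_z)\ge c_q\min\left\{1,\ \Big(\frac{R^2}m\Big)^{q/(2q-1)}+\frac{R^2}{\overline m}\right\}.$$

*Proof* After rescaling, $k(x,x')=\omega(x)\omega(x')e^{\langle x,x'\rangle}$ with $\omega(x)=e^{-\|x\|^2/2}$. The function $\omega(x)(a+\langle v,x\rangle)$ has squared norm $a^2+\|v\|^2$.

*Step 1: the reduced size.* Let $n=\min\{\lfloor R^2/5\rfloor,\overline m\}$, and take $2n+1$ orthonormal points. Form $n$ pairs with opposite labels, giving each of their points mass $1/(8\overline m)$. The last point has the remaining mass and label $+1$. The kernel matrix is at least $(1-e^{-1})I$, so the labels are interpolated with squared norm at most $5n\le R^2$.

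With probability at least $1/2$, at least half of the pairs contain no center. Every function (2) takes equal values on such a pair, so its error is at least $n/(16\overline m)$. This gives a lower bound of order $\min\{1,R^2/\overline m\}$.

Put $r=1-1/q$ and $\varepsilon=(R^2/m)^{1/(1+r)}$. Step 1 proves the theorem if $\overline m\le R^2/\varepsilon$, which includes $q=1$. It also does so if $\varepsilon$ exceeds a constant depending on $q$. We may therefore assume

$$q>1,\qquad\varepsilon^r\le10^{-6},\qquad\overline m\ge R^2/\varepsilon.$$

*Step 2: the distribution.* Let $M=\lfloor R^2/64\rfloor$ and $d=\lfloor10^{-6}M\varepsilon^{-r}\rfloor$. Since $R^2\varepsilon^{-r}=\varepsilon m$,

$$d\ge M\ge1,\qquad10^{-9}\varepsilon m\le d\le\varepsilon m,\qquad\overline m\ge10^6d.$$

Take orthonormal vectors $e_1,\dots,e_d,e'_1,\dots,e'_M$, and set $p_l=\rho e'_l+\tau\sum_je_j$. Here $\tau,\rho>0$ are defined by

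$$1-e^{-\tau}=\frac{1-e^{-1}}{(1+e^{1/2})d},\qquad\omega(p_l)=\omega_*:=\frac{1+e^{-1/2}}2.$$

Numerically, $1-e^{-\tau}>0.23/d$, $\tau<0.3/d$, $\|p_l\|^2<0.44$ and $\rho^2>1/3$. The distribution is:

| Point | Mass of each | Label |
|---|---|---|
| $-e_j$ | $1/(4d)$ | $+1$ |
| $e_j$ | $1/(100m)$ | $+1$ |
| $p_l$ | $\varepsilon/M$ | $-1$ |
| $0$ | the remainder, at least $2/3$ | $+1$ |

The function $h(x)=\omega(x)\big(2-\frac4\rho\sum_l\langle e'_l,x\rangle\big)$ has margin at least 1, and $\|h\|^2\le4+48M\le R^2$.

Call the points $e_j$ and $p_l$ *rare*. Their total mass is at most $2\varepsilon$. Define

$$\Psi(f)=\frac1M\sum_lf(p_l)-\frac12f(0)-\frac1{2d}\sum_jf(e_j).$$

Then $\Psi(1)=0$, and

$$\Psi(\phi(x))=\omega(x)\Big[\frac{\omega_*}M\sum_l\big(e^{\langle x,p_l\rangle}-1\big)-\frac{e^{-1/2}}{2d}\sum_j\big(e^{\langle x,e_j\rangle}-1\big)\Big].$$

By the choice of $\tau$ and since $d\ge M$,

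$$\Psi(\phi(0))=\Psi(\phi(-e_j))=0,\qquad|\Psi(\phi(x))|\le2/M\quad\text{for rare }x.\tag{10}$$

*Step 3: a typical sample.* With probability at least $1/2$, all of the following hold.

(a) At least half of the samples, and at least half of the centers, are at $0$.

(b) At most $40\varepsilon m$ samples and at most $40\varepsilon\overline m$ centers are rare.

(c) There is a set $F$ of at least $d/2$ indices $j$ such that $e_j$ is not in the sample and $-e_j$ carries at least $\overline m/(8d)$ centers.

(d) The numbers $n_j$ of centers at $\pm e_j$ satisfy $\sum_jn_j^2\le9\overline m^2/d$.

Indeed, (a) fails with probability at most $18/\overline m$ by Chebyshev's inequality. An index violates the conditions in (c) with probability at most $1/100+16d/\overline m\le1/50$. Also $\mathbb E\sum n_j^2\le4\overline m^2/(9d)$. By Markov's inequality, (b), (c) and (d) fail with probabilities at most $0.1$, $0.04$ and $0.05$.

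Fix such a sample. The function

$$\omega(x)\Big(2+40\sum_{j\in F}\big(e^{-\langle e_j,x\rangle}-1\big)\Big)=(2-40|F|)\,k(0,x)+40e^{1/2}\sum_{j\in F}k(-e_j,x)$$

has zero training loss. Spread its coefficients evenly over coincident centers. Each is then at most $600d/\overline m$ in absolute value. Hence every $z\in\mathcal S$ satisfies $\|z\|_q\le600d\,\overline m^{-r}$, and Hölder's inequality gives

$$\sum_{i\in I}|\beta_i|\le600d\,(|I|/\overline m)^r\quad\text{for all }I\subseteq W.\tag{11}$$

*Step 4: every solution makes errors.* Let $f=f_z$ with $z\in\mathcal S$.

Suppose first that $f(0)<1/2$. All kernel values on the support lie in $[1/8,1]$. In each sum in (5), the samples at $0$ therefore contribute at least $m/32$. By (b) and $\sum\pi_i^2\le m$, the negative samples contribute at most $m\sqrt{40\varepsilon}<m/32$ in absolute value. Thus all coordinates of $z$ are nonnegative, $f\ge0$, and $\operatorname{err}(f)\ge\varepsilon$.

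Now suppose that $f(0)\ge1/2$. By (b) and (11), the absolute coefficients of the rare centers sum to at most $M/200$. So (10) gives $|\Psi(f)|\le0.01$.

Let $Z_l$ be the total coefficient at $p_l$. Then $f(p_l)=t_0+(1-e^{-\rho^2})Z_l$, with $t_0$ independent of $l$. If at least half of the $p_l$ are misclassified, then $\operatorname{err}(f)\ge\varepsilon/2$. Otherwise some $l$ has $f(p_l)<0$ and $|Z_l|\le0.01$. Then $t_0\le0.01$, the average of the $f(p_l)$ is at most $0.015$, and

$$\frac1d\sum_jf(e_j)\le0.03-0.5+0.02<-0.4.\tag{12}$$

Let $s_j$ be the sum of the absolute coefficients at $\pm e_j$. Then $\sum s_j\le600d$, and $|f(e_j)-t_1|\le s_j$ for some $t_1$ independent of $j$. Put $T=\{j:f(e_j)\le0\}$ and $\theta=|T|/d$.

If $\theta\le1/2$, some $j\notin T$ has $s_j\le1200$, so $t_1\ge-1200$. By (d), $\sum_{j\in T}n_j\le3\overline m\sqrt\theta$. Hence (11) and (12) imply

$$0.4\le1200\theta+600(3\sqrt\theta)^r.$$

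Thus in all cases $\theta$ is bounded below by a positive constant depending only on $q$. Finally, $\operatorname{err}(f)\ge\theta d/(100m)\ge10^{-11}\theta\varepsilon$. □

Theorem 3 matches (9) up to the logarithm. On the same distributions, the standard SVM has expected error at most $4R^2/m$ by Lemma 1.

*Remark 1* Let $q=2$ and $m\ge R^2$. The two terms in Theorem 3 balance at $\overline m=(Rm)^{2/3}$. On separable data, a random reduced set of this size already has the worst-case error of the full SSVM formulation, up to logarithms. A polynomially smaller one does not.

## 5 Lower bound for noisy data

With noise we combine two effects. One part of the distribution can be fitted only if $C$ is large, and another part is then overfitted.

**Theorem 4** *There are absolute constants $c_3,K>0$ such that the following holds. Let $\sigma=1$, $R\ge8$, $0<L\le1$, $m\ge K/L$ and $1\le\overline m\le m$. For the linear kernel on the unit ball in some dimension, there are a distribution and a function $h$ with $\|h\|\le R$ and $\mathcal L(h)\le L$, for which*

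$$\mathbb E\inf_{z\in\mathcal S}\bar{\mathcal L}(f_z)-\mathcal L(h)\ge c_3\min\left\{L,\ \Big(\frac{R^2L^{1+1/q}}m\Big)^{1/3}+\Big(\frac{R^2L}{\overline m}\Big)^{1/2}\right\}.$$

*Proof* It suffices to obtain each of the two terms, capped at $L$, by a separate choice of parameters.

*Step 1: the distribution.* Let $\nu=L/24$. The parameters are $\eta\in(0,1/4]$ and integers $d,D\ge1$, subject to $\gamma:=2\eta\sqrt d/R\le1/2$. Take mutually orthogonal vectors $u_t$, $e_{t,j}$ ($t=\pm1$, $j\le d$) and $v,v',g_j$ ($j\le D$). The $u_t$ have length $1/2$, and the others have length 1.

| Block | Point | Mass of each | Label |
|---|---|---|---|
| $t=\pm1$ | $u_t$ | $4\nu$ | fair coin |
| $t=\pm1$ | $p_{t,j}=(1-\eta)u_t+\gamma e_{t,j}$ | $\nu/d$ | $t$ |
| $0$ | $w_j=(v'+g_j)/2$ | $\nu/D$ | $+1$ with probability $(1+\eta)/2$ |
| $0$ | $a_j=(v-g_j)/2$ | $1/(4D)$ | $+1$ |
| $0$ | $v$ | the remainder, at least $1/4$ | $+1$ |
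| none | the origin | $\nu$ | fair coin |

For fixed $b$, problem (3) splits over the three orthogonal blocks. Put

$$h=\sum_{t=\pm1}t\Big(4u_t+\frac\eta\gamma\sum_je_{t,j}\Big)+2v+2v'.$$

Then $\|h\|^2=16+R^2/2\le R^2$ and $\mathcal L(h)\le10\nu\le L$. Moreover, $h$ minimizes the conditional hinge risk at every point. So each point contributes a nonnegative amount to the excess $\bar{\mathcal L}(f)-\mathcal L(h)$. A point $w_j$ with $f(w_j)\le0$ contributes at least $\eta\nu/D$.

*Step 2: two properties of all solutions.* Let $\mathcal A$ be the event that the following counts are within 10% of their means: the samples of each label at $u_1$, at $u_{-1}$ and at the origin; the samples in $\{p_{t,j}\}_j$ for each $t$; and the samples outside $\{v,a_1,\dots,a_D\}$. Chebyshev's inequality gives $\mathbb P(\mathcal A)\ge1-O(1/(\nu m))$. Assume $\mathcal A$, and let $f=f_z$ with $z\in\mathcal S$.

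First, $|b|\le60$. Indeed, if $|b|>1$, the vector $(\beta,b)=(0,1)$ has a smaller penalty and total loss at most $26.4\nu m$. The loss of $f$ at the origin alone is at least $0.45\nu m|b|$.

Next choose $t$ with $tb\le0$. When discussing this block we assume by symmetry that $t=1$ and $b\le0$, and we drop the index $t$.

We claim that $f(u)\le1$. Otherwise, multiply the coefficients of this block by $1-\zeta$ for a small $\zeta>0$. The penalty does not increase, and the positive samples at $u$ keep zero loss. The loss of each negative sample at $u$ falls by $\zeta(f(u)-b)$. The loss of each sample at a point $p_j$ rises by at most $\zeta(1-b)$. The former samples are more numerous, which contradicts optimality.

If $P_j$ is the total coefficient at $p_j$, it follows that

$$f(p_j)=(1-\eta)f(u)+\eta b+\gamma^2P_j\le1-\eta+\gamma^2P_j.\tag{13}$$

*Step 3: the reduced size.* Take $d=\lceil16\nu\overline m\rceil$, $\eta=\min\{1/4,R/(4\sqrt d)\}$ and $D=1$. With probability at least $3/4$, at most $d/2$ centers lie among all the $p_{t,j}$. Then $P_j=0$ for at least half of the $j$, and on $\mathcal A$ the excess is at least $\nu\eta/2$ by (13). For large $K$, this proves a bound of order $\min\{L,(R^2L/\overline m)^{1/2}\}$.

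*Step 4: small excess forces a large $C$.* Let $r=1-1/q$, and now take

$$d=1,\qquad\eta=\kappa\min\Big\{1,\Big(\frac{R^2}{\nu^{1+r}m}\Big)^{1/3}\Big\},\qquad D=\lfloor\eta^2\nu m\rfloor,$$

where $\kappa\le1/100$ is a small absolute constant. We need an excess of order $\nu\eta$. By Step 3 we may assume $\eta^2\nu\overline m\ge K'R^2$ for a large absolute constant $K'$. Then

$$D\ge\frac{\eta^2\nu m}2\ge1,\qquad\frac{\eta D}{R^2}\le\kappa^3\nu^{-r},\qquad\frac D{\overline m}\le\frac\eta{K'}.\tag{14}$$

Add to $\mathcal A$ the condition that the numbers of centers at $p_{1,1}$, $p_{-1,1}$ and $v$ are within 10% of their means. The resulting event fails with probability $O(1/K')$.

Suppose the excess of $f$ is less than $\nu\eta/2$. Then (13) gives $P_1>R^2/(8\eta)\ge800$. If $U$ is the total coefficient at $u$, then

$$U+(1-\eta)P_1=4(f(u)-b)\le244,$$

so $U<0$. Put $G=\sum_i\pi_iy_ix_i$. By (5), $\langle G,u\rangle<0$, and therefore

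$$\langle G,p_1\rangle\le\gamma\langle G,e_1\rangle\le1.1\gamma^2\nu m.$$

Some center at $p_1$ has a coefficient of at least $P_1/(1.1\nu\overline m)$. Applying (5) to it yields

$$\frac1C\le40\,\frac{\eta^2\nu m}{R^2}\Big(\frac{\eta\nu\overline m}{R^2}\Big)^{q-1}.\tag{15}$$

*Step 5: a large $C$ overfits block 0.* Let $n_j^\pm$ be the label counts at $w_j$. Call $j$ *misleading* if $n_j^--n_j^+\ge1/\eta$.

Put $n=\nu m/D\in[\eta^{-2},2\eta^{-2}]$. The difference $n_j^--n_j^+$ is a sum of independent variables bounded by 1. It has mean $-\eta n$ and variance at least $0.99n$, so $1/\eta$ is less than three standard deviations above the mean. For small $\kappa$, the Berry–Esseen theorem shows that $j$ is misleading with probability at least an absolute constant $\theta_0>0$. Hence, with probability at least $\theta_0/2$, at least $\theta_0D/2$ indices are misleading.

Call $j$ *deficient* if $a_j$ carries fewer than $\overline m/(8D)$ centers. This has probability at most $16D/\overline m$. Given which samples equal $a_j$, the expected number of samples at $w_j$ is at most $2\nu m/D$. By (14), the total number $Y$ of samples at points $w_j$ with $j$ deficient has mean at most $32\eta\nu m/K'$. Thus

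$$Y\le\frac{256\,\eta\nu m}{\theta_0K'}$$

except with probability $\theta_0/8$. For large $K'$, all our events hold together with probability at least $\theta_0/4$.

Keep $b$ fixed, and consider the following trial coefficients for block 0. For nondeficient $j$, put the total $4(b-t_j)$ at $a_j$, where $t_j$ is a majority label at $w_j$. Put the total $400D$ at $v$, and zero elsewhere. Spread each total evenly over the coincident centers.

The trial function has zero loss at $v$ and at every $a_j$. For nondeficient $j$ it equals $t_j$ at $w_j$, and so attains the least possible loss $2\min\{n_j^+,n_j^-\}$ there. Each of the remaining $Y$ samples has loss at most 61.

Each trial coefficient is at most $2000D/\overline m$ in absolute value. By (14) and (15), the trial penalty divided by $C$ is at most

$$\frac{2000^2D^q\overline m^{1-q}}C\le40\cdot2000^2\,\eta\nu m\Big(\frac{\eta D}{R^2}\Big)^q\nu^{q-1}\le40\cdot2000^2\kappa^3\eta\nu m.$$

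Choose $\kappa$ small and $K'$ large. Then optimality shows that the training loss of $f$ on block 0 exceeds $\sum_j2\min\{n_j^+,n_j^-\}$ by at most $\theta_0\eta\nu m/8\le\theta_0D/(4\eta)$.

Each misleading $j$ with $f(w_j)>0$ accounts for at least $1/\eta$ of this difference. So at least $\theta_0D/4$ indices have $f(w_j)\le0$, and the excess is at least $\theta_0\nu\eta/4$.

Consequently, with probability at least $\theta_0/4$, every $z\in\mathcal S$ has excess at least $\theta_0\nu\eta/4$. Since the excess is never negative, the theorem follows. □

The two lower bounds together give the converse of Theorem 2.

**Theorem 5** *For each $q\in[1,2]$ there is $c'_q>0$ such that the following holds. Let $R\ge8$, $0\le L\le1$ and $0<\varepsilon\le c'_q$. Suppose that $\sigma=1$, or that $\sigma=2$ and $L\le\varepsilon$. If*

$$\mathbb E\inf_{z\in\mathcal S}\bar{\mathcal L}(f_z)\le\mathcal L(h)+\varepsilon$$

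*for every kernel with $k(x,x)\le1$, every distribution, and every $h$ with $\|h\|\le R$ and $\mathcal L(h)\le L$, then*

$$\overline m\ge c'_q\frac{R^2(L+\varepsilon)}{\varepsilon^2}\qquad\text{and}\qquad m\ge c'_q\frac{R^2(L+\varepsilon)^{1+1/q}}{\varepsilon^3}.$$

*Proof* For $\varepsilon<c_q$, Theorem 3 gives $\overline m\ge c_qR^2/\varepsilon$ and $m\ge R^2(c_q/\varepsilon)^{2-1/q}$. Let $K_q=\max\{1,K/c_q,2/c_3\}$. If $L\le K_q\varepsilon$, these two inequalities are the claim.

Otherwise $\sigma=1$, $Lm\ge K$ and $c_3L>\varepsilon$. Then the sum of the two terms in Theorem 4 is at most $\varepsilon/c_3$. Since $L+\varepsilon\le2L$, the claim follows again. □

## 6 Conclusion

For bounded kernels and random centers, we have determined the worst-case reduced size of the coefficient-regularized SVM up to constants, and its sample size up to a factor $\log^2m$. The result covers the hinge loss for all $L\le1$, and the squared hinge loss for $L\le\varepsilon$.

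Penalizing the coefficients does not worsen the dependence on the margin. It multiplies the sample size of the standard SVM by $(L+\varepsilon)^{1/q}/\varepsilon$. On separable data this factor is 1 for the 1-norm SVM, and $\varepsilon^{-1/2}$ for the formulation solved by SSVM, RSVM and the method of [21].

These are worst-case statements, and the examples use a dimension that grows with the parameters. They do not rank the formulations on each individual distribution. We have not settled whether the logarithm is needed, nor the exact rate for the squared hinge loss when $L$ is much larger than $\varepsilon$.

## References

1. Balcan, M.F., Blum, A., Srebro, N.: A theory of learning with similarity functions. Mach. Learn. **72**, 89–112 (2008)
2. Balcan, M.F., Blum, A., Srebro, N.: Improved guarantees for learning via similarity functions. In: Proceedings of COLT (2008)
3. Balcan, M.F., Blum, A., Vempala, S.: Kernels as features: on kernels, margins, and low-dimensional mappings. Mach. Learn. **65**, 79–94 (2006). (The sufficiency of order $R^2/\varepsilon$ random centers for the existence of a good separator goes back to this paper.)
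4. Carl, B.: Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. Ann. Inst. Fourier **35**(3), 79–118 (1985)
5. Cotter, A., Shalev-Shwartz, S., Srebro, N.: Learning optimally sparse support vector machines. In: Proceedings of ICML (2013)
6. Ehrenfeucht, A., Haussler, D., Kearns, M., Valiant, L.: A general lower bound on the number of examples needed for learning. Inf. Comput. **82**, 247–261 (1989)
7. Guo, Z.C., Shi, L.: Optimal rates for coefficient-based regularized regression. Appl. Comput. Harmon. Anal. **47**, 662–701 (2019)
8. Hanneke, S., Kontorovich, A.: Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845 (2026)
9. Lee, Y.J., Mangasarian, O.L.: RSVM: reduced support vector machines. In: Proceedings of the SIAM International Conference on Data Mining (2001)
10. Lee, Y.J., Mangasarian, O.L.: SSVM: a smooth support vector machine for classification. Comput. Optim. Appl. **20**, 5–22 (2001)
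11. Lin, K.M., Lin, C.J.: A study on reduced support vector machines. IEEE Trans. Neural Netw. **14**, 1449–1459 (2003)
12. Lin, S., Zeng, J., Fang, J., Xu, Z.: Learning rates of $l^q$ coefficient regularization learning with Gaussian kernel. arXiv:1312.5465 (2013)
13. Mangasarian, O.L.: Generalized support vector machines. In: Advances in Large Margin Classifiers, pp. 135–146. MIT Press, Cambridge (2000)
14. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–1981)
15. Smola, A.J., Elisseeff, A., Schölkopf, B., Williamson, R.C.: Entropy numbers for convex combinations and MLPs. In: Advances in Large Margin Classifiers. MIT Press, Cambridge (2000)
16. Srebro, N.: How good is a kernel when used as a similarity measure? In: Proceedings of COLT (2007)
17. Wu, Q., Zhou, D.X.: SVM soft margin classifiers: linear programming versus quadratic programming. Neural Comput. **17**, 1160–1187 (2005)
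18. Zhang, T.: Covering number bounds of certain regularized linear function classes. J. Mach. Learn. Res. **2**, 527–550 (2002)
19. Zhang, T.: Leave-one-out bounds for kernel methods. Neural Comput. **15**, 1397–1437 (2003)
20. Zhou, S.: Which is better? Regularization in RKHS vs $\mathbb R^m$ on reduced SVMs. Stat. Optim. Inf. Comput. **1**, 82–106 (2013)
21. Zhou, S., Cui, J., Ye, F., Liu, H., Zhu, Q.: New smoothing SVM algorithm with tight error bound and efficient reduced techniques. Comput. Optim. Appl. **56**, 599–617 (2013)
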